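# Computational Limits on the Discovery of Heterogeneous Causal Dose–Response Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust trees for continuous treatments have recovery guarantees at fixed depth when the product of two nuisance errors vanishes. We ask how small this product must be to recover $K$ true subgroups as $K$ grows. We consider trees of logarithmic depth, with leaves of comparable probability and at least $(\log K)^3$ candidate splits, and algorithms that use the data through statistical queries. First, we prove a lower bound for **every** family of $K$ curves with two bounded derivatives, even one known to the analyst. If the outcome fit is uninformative about the subgroups and the product is $K^{-\alpha}$ with $\alpha<5/2$, every polynomial-cost algorithm misassigns almost the whole population under some law with these curves. Second, we show that the exponent is exact. For well-conditioned curves, which include small random perturbations of arbitrary ones, almost all units can be correctly assigned in polynomial time when $\alpha>5/2$. Finally, we give curves for which exhaustive search needs only a product of order $o((\log K)^{-3})$, so the barrier is computational.

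## 1. Introduction

A partition into a few rules, each with its own dose–response curve, is a useful summary of the effect of a continuous treatment. Bargagli-Stoffi et al. (2026) grow such partitions by comparing doubly robust curve estimates (Kennedy et al., 2017) across candidate splits. They recover the population greedy tree at fixed depth, under regularity and margin conditions. Their theory allows a poor outcome regression, provided that the product $a_\mu a_\pi$ of the outcome and treatment-density errors tends to zero. One would like to extend this guarantee to the true partition and to a growing number of subgroups.

Known obstacles to learning trees rely on special leaf values. The statistical query bound of Blum et al. (1994) uses parities, whose leaves take two values that cancel exactly. Tan et al. (2024) treat greedy methods and functions at or near a degenerate class. On the positive side, randomly perturbing a product distribution makes trees of logarithmic depth learnable (Kalai and Teng, 2008). These results leave open whether distinct, well-separated curves make discovery easy. We show that no choice of smooth curves removes the difficulty, and we determine the nuisance accuracy at which it appears.

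### 1.1. Contributions

First, we show that any $K$ smooth curves can be placed on a tree so that, outside a vanishing part of the population, all interactions of order up to $c\log K$ have size at most about $K^{-5/2}$. A nuisance product of that size can erase these interactions. This gives a lower bound of $q^{c\log K}$ statistical queries with $q\ge(\log K)^3$ candidate splits (Theorem 1). If the curves span at most $K^{1-\eta}$ dimensions and $q$ is polynomial in $K$, the bound holds even in a randomized trial.

Second, we show that $5/2$ cannot be improved, by analyzing an algorithm whose tolerance for bias matches the conditioning of the curves up to logarithms (Theorem 2 and Corollary 1). The match holds for subgroup assignments and short rules whenever $q$ is polynomial in $K$, and for a single $K$-leaf tree when $q=K^{o(1)}$.

Third, we separate computation from information. For an explicit family of curves, exhaustive search succeeds with a polylogarithmically small product (Section 4).

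## 2. Motivation and Research Questions

Greedy splitting needs some low-order comparison to reveal a relevant variable. If $K$ well-spread curves are placed on a balanced tree at random, the children of a relevant split differ by roughly $K^{-1/2}$. This suggests that bias below $K^{-1/2}$ should be harmless. The heuristic ignores dependence among the modifiers, which changes the leaf probabilities and can create much stronger cancellation. We ask three questions.

- **(Q1)** How small must $a_\mu a_\pi$ be for efficient discovery of $K$ subgroups?
- **(Q2)** Which families of curves are most favorable, and does randomizing the dose suffice?
- **(Q3)** When efficient discovery fails, could a longer search succeed?

## 3. Methods

### 3.1. Problem Formulation

An observation is $O=(X,Z,Y)$, with dose $Z\in[0,1]$ and outcome $|Y|\le2$. The modifiers $V\in\{-1,1\}^q$ are a subvector of $X$. They may be arbitrarily dependent, so they can encode a finite grid of cutpoints. Write $\mu(z,x)$ for the outcome regression and $\pi(z\mid x)$ for the treatment density. Under consistency, unconfoundedness and overlap, the conditional dose–response curve is
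$$\theta(z\mid v)=\mathbb E[\mu(z,X)\mid V=v].$$
Let $\mathcal C$ contain the functions in $C^2[0,1]$ that are bounded by one together with their first two derivatives. Fix a constant $B\ge4$. Constants denoted by $C$ depend only on $B$.

**Condition 1 (Subgroups).** A tree of depth at most $D$ has leaves $\mathcal L_1,\dots,\mathcal L_K$, and $\theta(\cdot\mid v)=\theta_k\in\mathcal C$ on $\mathcal L_k$. The leaf probabilities satisfy $1/(BK)\le p_k\le B/K$.

**Condition 2 (Nuisance fits).** The analyst has fixed functions $\hat\mu,\hat\pi$, with $|\hat\mu|\le2$ and $\pi,\hat\pi\ge1/B$. For every $z$,
$$\mathbb E[\{\hat\mu(z,X)-\mu(z,X)\}^2\mid V]\le a_\mu^2,\qquad \mathbb E[\{\hat\pi(z\mid X)-\pi(z\mid X)\}^2\mid V]\le a_\pi^2 .$$

Condition 2 implies the same bounds within every node. An *assignment* is a map $g:\{-1,1\}^q\to\{1,\dots,K\}$. A tree with at most $K$ leaves is an example. With $k(v)$ denoting the true leaf, its error is
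$$\operatorname{Err}(g)=\min_{\iota}\mathbb P\{g(V)\ne\iota(k(V))\},$$
where $\iota$ ranges over permutations. The *conditioning* of $\Theta=(\theta_1,\dots,\theta_K)$ is
$$\sigma(\Theta)=\min\Big\{K^{-1/2}\Big\|\sum_k a_k\theta_k\Big\|_{L^2}:\ \sum_k a_k=0,\ \sum_k a_k^2=1\Big\}\le1 .$$

### 3.2. Computational Model

A *statistical query algorithm* (Kearns, 1998) adaptively chooses functions $\phi(O)\in[-1,1]$ and receives each $\mathbb E\phi(O)$ up to an arbitrary error of at most $\tau$, the tolerance. It may randomize, and it may use queries to refit the nuisances. Node frequencies and the bounded kernel-weighted sums behind splitting gains are such queries. The model also allows other objectives, look-ahead and pruning.

By Hoeffding's inequality, $Q$ queries can be answered from $O(Q\tau^{-2}\log(Q/\delta))$ observations with failure probability $\delta$. An algorithm has *polynomial cost* if $Q$ and $1/\tau$ are polynomial. Running times count a real arithmetic operation, or an evaluation of a fit or its dose integral, as one step.

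### 3.3. Algorithm

The following procedure shows that our lower bound is attained. Given $\sigma\in(0,1]$ and $\varepsilon\in(0,1/2)$, set
$$R=\lceil\log_{3/2}(K/\varepsilon)\rceil,\qquad \zeta=\varepsilon/R,\qquad \beta=\zeta^2\sigma/D .$$
Divide $[0,1]$ into $m=\lceil2/\beta\rceil$ equal intervals, and let $e_1,\dots,e_m$ be their indicators multiplied by $\sqrt m$. Define the doubly robust score $\Psi=(1,\Psi_1,\dots,\Psi_m)$ by
$$\Psi_i=\int_0^1\hat\mu(z,X)e_i(z)\,dz+\frac{e_i(Z)}{\hat\pi(Z\mid X)}\{Y-\hat\mu(Z,X)\}.$$

**Algorithm 1.**

1. Set $F_0(v)=(1,0,\dots,0)\in\mathbb R^{m+1}$.
2. For $t=0,\dots,D-1$, regress $\Psi$ on the features $F_t(V)\mathbf 1\{V_j=s\}$, $j\le q$, $s=\pm1$, with ridge penalty $\beta^2$. Let $F_{t+1}$ be the fitted function, set to zero wherever its norm exceeds $1/\beta$.
3. Compute a symmetric estimate $\Gamma$ of $\mathbb E[F_DF_D^\top]+2\zeta^2\sigma^2I$, and put $\Phi=\Gamma^{-1/2}F_D$.
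4. Partition the modifier space by the signs of $R$ independent Gaussian projections of $\Phi$. Label the $K$ cells of largest estimated probability, and merge the others into the first.

### 3.4. Theoretical Properties

Our main result places no restriction on the curves beyond smoothness.

**Theorem 1 (Lower bound for every family of curves).** *Fix $\eta\in(0,1/2]$. There are $c>0$, $K_0$ and $\delta_K\to0$, depending only on $\eta$, with the following property. Let $K\ge K_0$ and $q\ge(\log K)^3$. Let $\theta_1,\dots,\theta_K\in\mathcal C$ lie within uniform distance $\omega$ of a linear space of dimension at most $K^{1-\eta}$, and put*
$$\rho=K^{-1/2+\eta}\,\omega+\exp(-K^{\eta/7}).$$
*Consider any algorithm that knows these curves and makes at most $q^{c\log K}$ queries of tolerance $\tau\ge q^{-c\log K}$. Let $\hat\mu\equiv0$, $\hat\pi\equiv1$, $2\max_k\|\theta_k\|_\infty\le a_\mu\le2$ and $a_\pi\le1$. Suppose that either*

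*(a) $a_\mu a_\pi\ge\rho$, or*

*(b) $\tau\ge\rho$.*

*Then there are a law satisfying Conditions 1–2, with exactly these leaf curves and depth at most $4\log_2K$, and valid query answers, for which the output has*
$$\mathbb E\operatorname{Err}(\hat g)\ge1-\delta_K .$$
*In case (b), the dose can be taken uniform and independent of $X$.*

Linear interpolation on $\lfloor K^{1-\eta}\rfloor$ equally spaced knots shows that $\omega=K^{-2+2\eta}/2$ is admissible for large $K$. Thus **every family in $\mathcal C$ admits $\rho\le K^{-5/2+3\eta}$.**

The restriction on $a_\mu$ allows the outcome fit to miss the heterogeneity entirely. Some such restriction is needed, since an accurate fit would already reveal well-separated subgroups. In the laws we construct, the dose is uniform within every node, so weighting by common support changes nothing.

**Theorem 2 (Attainable nuisance error).** *Assume Conditions 1–2, $\sigma(\Theta)\ge\sigma$, and*
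$$a_\mu a_\pi\le\frac{\varepsilon^2\sigma}{2BDR^2}.$$
*Then Algorithm 1, which does not know the curves, has $\mathbb E\operatorname{Err}(\hat g)\le C\varepsilon$. Its output can be converted into either of the following.*

*(i) A set of $K$ rules, each a conjunction of at most $L=\lceil D\log(K/\varepsilon)\rceil$ conditions. All but an expected fraction $C\sqrt\varepsilon$ of the leaves differ from their own rule on a set of probability at most $CL\sqrt\varepsilon/K$.*

*(ii) A tree with at most $K$ leaves and expected error at most $C\varepsilon\min(q,K)$.*

*The running time, number of queries and inverse tolerance are polynomial in $q,K,D,1/\sigma,1/\varepsilon$.*

**Corollary 1 (Exact exponent).** *Let $K\to\infty$, $(\log K)^3\le q\le K^{O(1)}$ and $D=\lfloor4\log_2K\rfloor$. Suppose $\sigma(\Theta)\ge\sigma=K^{-5/2-o(1)}$, and let $a_\mu,a_\pi$ lie in the ranges of Theorem 1, with $a_\mu a_\pi=K^{-\alpha}$ for a fixed $\alpha$. Consider worst-case expected error over laws and fits satisfying Conditions 1–2 with curves $\Theta$.*

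*If $\alpha<5/2$, this error tends to one for every statistical query algorithm of polynomial cost. If $\alpha>5/2$, it tends to zero for Algorithm 1, in polynomial time. In the latter case, the rules recover an expected fraction $1-o(1)$ of the leaves up to probability $o(1/K)$, and the tree has vanishing expected error if $q=K^{o(1)}$.*

## 4. Application to Three Families of Curves

### 4.1. Perturbed Curves (Q1)

The conditioning required in Corollary 1 is typical in the following sense.

**Proposition 1.** *Let $2\theta_1^0,\dots,2\theta_K^0\in\mathcal C$, let the $G_{kj}$ be independent standard normal variables, and let $c_0>0$ be a sufficiently small absolute constant. Define*
$$\theta_k(z)=\theta_k^0(z)+\frac{c_0K^{-5/2}}{\sqrt{\log K}}\sum_{j=1}^{10K}G_{kj}\cos(\pi jz).$$
*With probability tending to one, every $\theta_k$ belongs to $\mathcal C$, $\max_k\|\theta_k-\theta_k^0\|_\infty\le K^{-2}$, and $\sigma(\Theta)\ge c_0K^{-5/2}/\sqrt{2\log K}$.*

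For these curves, in the setting of Corollary 1, the number of efficiently discoverable subgroups is $(a_\mu a_\pi)^{-2/5+o(1)}$. By Theorem 1, no family in $\mathcal C$ gives a better exponent.

### 4.2. Parametric Curves (Q2)

Suppose the curves span at most $K^{1-\eta}$ dimensions. Straight lines are an example. Then $\omega=0$, and for $q\le K^{O(1)}$ every tolerance allowed in Theorem 1 satisfies (b) for large $K$. Polynomial-cost discovery therefore fails in a randomized trial with a known treatment density, whatever the slopes and intercepts.

### 4.3. Well-Separated Curves (Q3)

**Proposition 2 (Exhaustive search).** *Assume Conditions 1–2 and $\min_{k\ne l}\|\theta_k-\theta_l\|_{L^2}\ge\Delta>0$. Let $\beta\in(0,1/2)$ satisfy $2Ba_\mu a_\pi\le\beta$. A statistical query algorithm returns a tree with at most $K$ leaves and error at most $C\beta^2/\Delta^2$, in time $(2q+1)^D\operatorname{poly}(q,K,1/\beta)$ and with $1/\tau=\operatorname{poly}(K,1/\beta)$.*

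Let $n_K=\lceil\log_2K\rceil$, choose distinct $s_k\in\{-1,1\}^{n_K}$, and put
$$\theta_k(z)=\frac1{50}\Big\{n_K^{-3}\sum_{i=1}^{n_K}s_{ki}\cos(\pi iz)+K^{-2}\cos(\pi(K+k)z)\Big\}.$$
These curves belong to $\mathcal C$ because $5\pi^2<50$. Orthogonality gives $\Delta\ge n_K^{-3}/50$ and $\sigma(\Theta)\ge K^{-5/2}/71$. Exhaustive search succeeds once $a_\mu a_\pi=o((\log K)^{-3})$. In the setting of Corollary 1 with $0<\alpha<5/2$, the number of queries needed at a sufficiently small inverse-polynomial tolerance is therefore $q^{\Theta(\log K)}$.

## 5. Discussion

At fixed depth, double robustness lets a good treatment model compensate for a poor outcome model at any rate of convergence. When the goal is to find $K$ true subgroups efficiently, the product of errors must decay like $K^{-5/2}$, even for the most favorable curves. Two powers of $K$ come from smoothness, and the remaining half power comes from averaging over leaves.

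Our lower bound concerns statistical query algorithms and a worst-case arrangement of the given curves. We have not determined the best polynomial sample size. For a single $K$-leaf tree with $q$ a power of $K$, the two theorems leave a polynomial gap in the nuisance error. Our results do not conflict with the fixed-depth theorems of Bargagli-Stoffi et al. (2026).

---

# Supplementary Materials

## A. Proof of Theorem 1

Throughout, $K$ is sufficiently large in terms of $\eta$. We may assume $\omega\le K^{-2+2\eta}$, since this value is admissible and decreasing $\omega$ preserves (a) and (b).

Set $\gamma=\eta/6$, $d=\lceil3\log_2K\rceil$ and $\ell=\lfloor c_1\log K\rfloor$. Let $\mathcal S$ contain the sets $S\subseteq\{1,\dots,d\}$ with $1\le|S|\le2\ell$. Choose $c_1=c_1(\eta)>0$ small enough that
$$N:=|\mathcal S|\le\{\mathrm e\,d/(2\ell)\}^{2\ell}\le K^\gamma .$$
Write $\chi_S(x)=\prod_{i\in S}x_i$. Regard $\vartheta_k=(1,\theta_k)$ as an element of $\mathbb R\times C[0,1]$ with the maximum norm. For $\mathcal I\subseteq\{1,\dots,K\}$ and independent uniform signs $r_k$, define
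$$\Lambda_{\mathcal I}=\mathbb E\min_{\|\delta\|_\infty\le1/(6N)}\Big\|\sum_{k\in\mathcal I}(r_k-\delta_k)\vartheta_k\Big\|.$$

### A.1. Helper Results

We place the curves at random vertices of a cube and reweight them. The first lemma reduces the cancellation of all low-order interactions to the cancellation of one random sum.

**Lemma 1 (Simultaneous balancing).** *If $x_k$, $k\in\mathcal I$, are independent and uniform on $\{-1,1\}^d$, then*
$$\mathbb E\min_{w\in[1/2,3/2]^{\mathcal I}}\ \max_{S\in\mathcal S}\Big\|\sum_{k\in\mathcal I}w_k\chi_S(x_k)\vartheta_k\Big\|\le3N\Lambda_{\mathcal I}.$$

*Proof.* Work in the finite-dimensional span of the $\vartheta_k$. Let $u=(u_S)$ range over tuples of linear functionals with $\sum_S\|u_S\|\le1$, and put $f_k(u)=\sum_S\chi_S(x_k)u_S(\vartheta_k)$. By the minimax theorem, the minimum equals $\sup_u\sum_k\varphi(f_k(u))$, where $\varphi(t)=t-|t|/2$.

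We have $\mathbb Ef_k=0$ and $\mathbb E|f_k|\ge|\mathbb E f_k\chi_S(x_k)|=|u_S(\vartheta_k)|$ for every $S$. Hence
$$\sum_k\mathbb E\varphi(f_k)\le-\Omega(u),\qquad \Omega(u)=\frac1{2N}\sum_S\sum_k|u_S(\vartheta_k)|.$$
Symmetrization bounds the expected supremum by $\mathbb E\sup_u\{2\sum_kr_k\varphi(f_k)-\Omega(u)\}$.

The contraction inequality with an offset (Meir and Zhang, 2003) states that, for an $a$-Lipschitz function $\varphi$ and any function $\Omega$,
$$\mathbb E_r\sup_u\Big\{\sum_kr_k\varphi(f_k(u))-\Omega(u)\Big\}\le\mathbb E_r\sup_u\Big\{a\sum_kr_kf_k(u)-\Omega(u)\Big\}.$$
Our function $2\varphi$ is $3$-Lipschitz. Relaxing the constraint to $\|u_S\|\le1$ for each $S$ gives the bound
$$3\sum_S\mathbb E\sup_{\|u_S\|\le1}\sum_k\Big\{r_k\chi_S(x_k)u_S(\vartheta_k)-\frac{|u_S(\vartheta_k)|}{6N}\Big\}.$$
For fixed $S$, the products $r_k\chi_S(x_k)$ are independent uniform signs. By minimax again, each expectation equals $\Lambda_{\mathcal I}$. ∎

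A curve with its own direction cannot be cancelled by the others. The next lemma shows that few curves need to be set aside.

**Lemma 2 (Removing influential curves).** *Some $\mathcal I$ has $|\mathcal I|\ge K-6K^{1-\gamma}$ and*
$$\Lambda_{\mathcal I}\le\bar\Lambda:=2K^{(1+\gamma)/2}\omega+3K\exp(-K^\gamma).$$

*Proof.* Put $y(z)=(\theta_k(z))_{k\le K}$. By assumption, a subspace of $\mathbb R^K$ of dimension $m_0\le2K^{1-6\gamma}$ contains the all-ones vector and is within Euclidean distance $\sqrt K\omega$ of every $y(z)$. Let $\mathbf U$ have orthonormal columns spanning it, with rows $\mathbf u_k^\top$. Each of these vectors equals $\mathbf Ua$, with $\|a\|\le\sqrt K$, plus a remainder of norm at most $\sqrt K\omega$.

Set $\lambda=\exp(-2K^\gamma)$, $h=K^{-4\gamma}$ and $A_{\mathcal I}=\lambda I+\sum_{k\in\mathcal I}\mathbf u_k\mathbf u_k^\top$. Starting from all indices, repeatedly delete an index with $\mathbf u_k^\top A_{\mathcal I}^{-1}\mathbf u_k>h$. Each deletion multiplies the determinant by at most $1-h$. The determinant starts at $(1+\lambda)^{m_0}$ and never falls below $\lambda^{m_0}$. The number of deletions is thus at most $m_0\log(1+1/\lambda)/h\le6K^{1-\gamma}$.

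Restrict $\mathbf U$ and $y(z)$ to the surviving rows, and put $H=\mathbf UA_{\mathcal I}^{-1}\mathbf U^\top$. Then $0\preceq H\preceq I$ and $(H^2)_{kk}\le H_{kk}\le h$. By Hoeffding's inequality, $\delta=Hr$ is feasible except with probability $2K\exp(-K^{2\gamma}/72)$. On that exceptional event we use $\delta=0$, at a cost of at most $K$.

The matrix $(I-H)\mathbf U=\lambda\mathbf UA_{\mathcal I}^{-1}$ has operator norm at most $\sqrt\lambda$. Therefore
$$\|(I-H)y(z)\|\le\sqrt K\{\omega+\exp(-K^\gamma)\},$$
and the same holds for the all-ones vector. Now $\sum_k(r-Hr)_k\theta_k(z)=r^\top(I-H)y(z)$. Take a dose grid with $\lceil\exp(K^\gamma)\rceil$ equal intervals. By the sub-Gaussian maximal inequality, the expected largest absolute value over this grid and the constant coordinate is at most
$$2K^{\gamma/2}\sqrt K\{\omega+\exp(-K^\gamma)\}.$$
Passing to all doses adds at most $K\exp(-K^\gamma)$, since the curves are $1$-Lipschitz and $\|r-Hr\|_1\le K$. Adding the three contributions proves the bound. ∎

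Fix this $\mathcal I$ and write $M=|\mathcal I|$.

**Lemma 3 (A balanced population).** *There are a tree on $\{-1,1\}^d$ whose $M$ leaves carry the curves indexed by $\mathcal I$, a law $P$, and a function $b(z,x)$ with the following properties. Every leaf has probability in $[1/(4M),4/M]$, and $\|b\|_\infty\le\rho/48$. With $\theta(z\mid x)$ denoting the curve at $x$,*
$$\mathbb E_P\chi_S=0,\qquad \mathbb E_P[\{\theta(z\mid x)-b(z,x)\}\chi_S(x)]=0\qquad(1\le|S|\le\ell,\ z\in[0,1]).$$

*Proof.* The vertices $x_k$ are distinct with probability at least $1-1/K$. By Lemmas 1–2 and Markov's inequality, we can fix distinct vertices and weights for which the maximum in Lemma 1 is at most $9N\bar\Lambda$. Build the tree by splitting on any coordinate on which the vertices in the current node disagree.

Let $P_w$ give $x_k$ mass $w_k/\sum_lw_l\in[1/(3M),3/M]$. Since $\sum_lw_l\ge K/4$,
$$|\mathbb E_{P_w}\chi_S|\le\nu,\qquad\|\mathbb E_{P_w}[\theta\chi_S]\|_\infty\le\nu,\qquad\nu:=36N\bar\Lambda/K,$$
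for $S\in\mathcal S$. The bounds $\omega\le K^{-2+2\eta}$ and $\eta\le1/2$ imply $N\nu=o(1/K)$.

Let $P'$ have density $N\nu-\sum_{S\in\mathcal S}(\mathbb E_{P_w}\chi_S)\chi_S\ge0$ relative to the uniform law. Its mass is $N\nu$. The law $P=(P_w+P')/(1+N\nu)$ has the required leaf probabilities, and $\mathbb E_P\chi_S=0$ for all $S\in\mathcal S$. In particular, the characters of degree at most $\ell$ are orthonormal under $P$. The second identity then holds for
$$b(z,x)=\sum_{1\le|S|\le\ell}\mathbb E_P[\theta(z\mid\cdot)\chi_S]\,\chi_S(x).$$
Each coefficient is bounded by $2N\nu$, so $\|b\|_\infty\le72N^3\bar\Lambda/K\le\rho/48$. ∎

### A.2. Completion of the Proof

**Step 1: Modifiers.** Reserve the first $1+\lceil\log_2K\rceil$ coordinates of $V$, and write $U\in\{-1,1\}^{q'}$ for the rest. Choose an injection $J:\{1,\dots,d\}\to\{1,\dots,q'\}$ and signs $s\in\{-1,1\}^d$. The population has two branches.

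With probability $1-M/K$, set $V_1=-1$ and let the other reserved coordinates encode a uniform index $k\notin\mathcal I$. On this branch, $U$ is uniform, $\pi=1$ and $\mu=\theta_k$.

With probability $M/K$, set all reserved coordinates to one. Draw $x\sim P$, put $U_{J(i)}=s_ix_i$, and make the other coordinates uniform. We call this the hidden branch and attach the tree of Lemma 3 to it.

The combined tree has $K$ leaves, depth at most $d+1\le4\log_2K$, and leaf probabilities in $[1/(4K),4/K]$. Let $X=(V,W)$, with $W$ independent and uniform on $[0,1]$. Let $Y\in\{-2,2\}$ have conditional mean $\mu$.

**Step 2: Confounding.** In case (b), use $\pi=1$ and $\mu=\theta$ on the hidden branch.

In case (a), choose an integer $i\le i_0$, and let $\xi_1,\xi_2,\xi_3$ be binary digits $3i-2,3i-1,3i$ of $W$, coded as signs. Put $a=a_\mu/6$ and $\bar b(x)=\int_0^1b(z,x)\,dz$. Let $\mathsf c(z)$ and $\mathsf s(z)$ be the cosine and sine of period one. On the hidden branch, define
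$$\mu=\theta+a\{\xi_1+\xi_2\mathsf c+\xi_3\mathsf s\},\qquad \pi=1-a^{-1}\{\xi_1(b-\bar b)+\bar b\,(\xi_2\mathsf c+\xi_3\mathsf s)\}.$$
The density integrates to one over doses. Also $|\mu|\le a_\mu$ and $|\pi-1|\le24\|b\|_\infty/a_\mu\le a_\pi/2$. Averaging over $W$ gives
$$\mathbb E_W\mu=\theta,\qquad\mathbb E_W\pi=1,\qquad\mathbb E_W[\mu\pi]=\theta-b.$$
Conditions 1–2 therefore hold in both cases.

**Step 3: A query reveals little.** Draw $(J,s,i)$ uniformly. On the hidden branch, take densities relative to the uniform law of $(U,W,Z,Y)$, and write $p=2^dP$. The true density is $p(x)\pi(1+y\mu/4)$, where $x$ is read from $U$ using $(J,s)$.

Define two further laws that agree with the truth on the first branch. The intermediate law has hidden-branch density $p(x)\{1+y(\theta-b)/4\}$. The reference law has density $1+y\,\mathbb E_P[\theta-b]/4$ and does not depend on $(J,s,i)$.

Fix a query $\phi$. In case (b), its true and intermediate means differ by at most $\|b\|_\infty/2\le\tau/2$. In case (a), the difference of densities has mean zero in $W$ and depends on $W$ only through the three chosen digits. For fixed $(J,s)$, these differences are orthogonal across $i$, with norms bounded in terms of $K$. By Bessel's inequality, we can choose $i_0$ so large that the mean squared difference of query means is at most $q^{-\ell/2}$ for every $\phi$.

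By Lemma 3, the intermediate density minus the reference density is
$$\sum_{|S|>\ell}\alpha_S(z,y)\,\chi_S(s)\,\chi_{J(S)}(U),\qquad|\alpha_S|\le2 .$$
Expand $\phi=\sum_T\phi_T(w,z,y)\chi_T(U)$ on this branch, so that $\sum_T\|\phi_T\|_2^2\le1$. Averaging over $s$ eliminates cross terms. The mean squared difference of query means is therefore at most
$$4\sum_{|S|>\ell}\mathbb E_J\|\phi_{J(S)}\|_2^2=4\sum_{j=\ell+1}^{d}\frac{\binom dj}{\binom{q'}j}\sum_{|T|=j}\|\phi_T\|_2^2\le4(d/q')^\ell\le4q^{-\ell/2}.$$
The last step uses $q\ge(\log K)^3$. By Markov's inequality, the reference mean is a valid answer except with probability $20\tau^{-2}q^{-\ell/2}$.

Answer each query by its reference mean when valid, and by its true mean otherwise. Condition on the algorithm's random choices. Reference answers produce a fixed sequence of queries and a fixed output $g_0$. With $c=c_1/20$, both the number of queries and $1/\tau$ are at most $q^{\ell/10}$. Hence $\hat g=g_0$ with probability at least $1-20q^{-\ell/5}$.

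**Step 4: A fixed output fails.** Regard $g_0$ as a function of $U$ on the hidden branch. Let $\mathsf Q$ be its law under uniform $U$, and let $\mathsf Q_x$ be its law given $U_{J(j)}=s_jx_j$ for all $j\le d$.

Han's inequality says that a uniformly chosen set of $d$ out of $q'$ coordinates has expected entropy at least $d/q'$ times the joint entropy. Apply it conditionally on $g_0(U)$, with $U$ uniform. For each $x$, averaging over $s$ gives a mutual information, so
$$\mathbb E_{J,s}\operatorname{KL}(\mathsf Q_x\,\|\,\mathsf Q)=\mathbb E_J\operatorname{MI}(g_0;U_J)\le\frac d{q'}\operatorname{MI}(g_0;U)\le\frac{d\log K}{q'} .$$
For every permutation of labels, the correctly assigned probability is at most
$$1-\frac MK+\frac4M+\sum_xP(x)\operatorname{TV}(\mathsf Q_x,\mathsf Q).$$
By Pinsker's inequality, the expectation of this bound tends to zero, uniformly in the curves and the algorithm. The expected error averaged over $(J,s,i)$ is thus at least $1-\delta_K$, and some choice of $(J,s,i)$ attains this value. ∎

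## B. Proofs of the Remaining Results

### B.1. Proof of Theorem 2

Norms of scalar functions of $V$ are in $L^2(\mathbb P)$. All features and scores are polynomially bounded, and every matrix we invert has an inverse-polynomial ridge. An inverse-polynomial tolerance therefore gives each numerical accuracy used below. The number of sign cells is $2^R\le2(K/\varepsilon)^2$, so the total cost is polynomial.

**Step 1: Bias.** Identify $\mathbb R^{m+1}$ with a subspace of $\mathbb R\oplus L^2[0,1]$ through the $e_i$. Then $T(v)=\mathbb E[\Psi\mid V=v]$ is the projection onto this subspace of
$$\big(1,\ \theta(\cdot\mid v)+\mathbb E[(\mu-\hat\mu)(\pi-\hat\pi)/\hat\pi\mid V=v]\big).$$
The remainder is bounded by $Ba_\mu a_\pi\le\beta/2$, and projecting $\theta$ changes it by at most $1/m\le\beta/2$. Thus
$$\|T(v)-(1,\theta(\cdot\mid v))\|\le\beta,\qquad\|T(v)\|\le2. \tag{B.1}$$
Let $T^0(v)$ be the projection of $(1,\theta(\cdot\mid v))$. It is constant on leaves and within $\beta$ of $T(v)$.

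**Step 2: Nodes as linear contrasts.** Let $\bar\theta=K^{-1}\sum_k\theta_k$. By the definition of $\sigma$, the map $f\mapsto(\langle f,\theta_k-\bar\theta\rangle)_k$ is onto the sum-zero vectors and has a right inverse of norm at most $1/(\sigma\sqrt K)$.

For a node $A$ containing $n_A$ leaves, apply this inverse to its centered indicator to obtain $f_A$, with $\|f_A\|^2\le n_A/(K\sigma^2)$. The vector $(n_A/K-\langle f_A,\bar\theta\rangle,f_A)$ has inner product $\mathbf 1_A(v)$ with $(1,\theta(\cdot\mid v))$. Its squared norm is at most $5n_A/(K\sigma^2)$. Let $u_A$ be its projection onto $\mathbb R^{m+1}$. For any partition into nodes, with $\kappa^2=5/\sigma^2$,
$$\sum_A\|u_A\|^2\le\kappa^2,\qquad\sum_A\|u_A^\top T-\mathbf 1_A\|^2\le\kappa^2\beta^2. \tag{B.2}$$

**Step 3: Errors add across levels.** Let $\mathcal A_t$ be the partition obtained by truncating the true tree at depth $t$, and put
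$$E_t^2=\sum_{A\in\mathcal A_t}\|u_A^\top F_t-\mathbf 1_A\|^2,\qquad E_0=0.$$
Write $G$ for the features at step $t$. The population ridge smoother $\mathcal H$ is a linear contraction, and $\|f-\mathcal Hf\|^2\le\|f-w^\top G\|^2+\beta^2\|w\|^2$ for every $w$.

For a child $A\cap\{V_j=s\}$, take $w^\top G=u_A^\top F_t\mathbf 1\{V_j=s\}$. The squared errors of the two children sum to that of their parent. For a node that is not split, take $w^\top G=u_A^\top F_t$, which costs $\|w\|^2=2\|u_A\|^2$. Hence
$$\sum_{A\in\mathcal A_{t+1}}\|\mathbf 1_A-\mathcal H\mathbf 1_A\|^2\le E_t^2+2\kappa^2\beta^2 .$$
Compute the fit to within $\beta$ of $\mathcal HT$ uniformly. Its mean squared norm is at most $9$, so it is set to zero with probability at most $9\beta^2$. On that event $\sum_A\mathbf 1_A^2=1$. The triangle inequality and (B.2) give
$$E_{t+1}\le E_t+(\sqrt2+2)\kappa\beta+3\beta,\qquad\text{so}\qquad E_D\le11\zeta^2 .$$

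**Step 4: Whitening.** Apply the last smoother to $T^0$, and set the result to zero on the same event as for $F_D$. This function takes values in a space of dimension at most $K$ and is within $2\beta$ of $F_D$ in root mean square. The eigenvalues of $\Sigma=\mathbb E[F_DF_D^\top]$ beyond the $K$th therefore sum to at most $4\beta^2$.

Estimate $\Gamma$ accurately enough that $\zeta^2\sigma^2I\preceq\Gamma-\Sigma\preceq3\zeta^2\sigma^2I$. Then $\mathbb E\|\Phi\|^2=\operatorname{tr}(\Gamma^{-1}\Sigma)\le K+4\zeta^2$. Write $u_k=u_{\mathcal L_k}$, and define
$$o_k=\Gamma^{1/2}u_k,\qquad d_k^2=\|u_k^\top F_D-\mathbf 1_{\mathcal L_k}\|^2+u_k^\top(\Gamma-\Sigma)u_k .$$
Steps 2–3 give $\sum_kd_k^2\le C\zeta^2$. Using $o_k^\top\Phi=u_k^\top F_D$ and expanding the square,
$$\mathbb E\big\|\Phi(V)-o_{k(V)}/p_{k(V)}\big\|^2=\mathbb E\|\Phi\|^2-K+\sum_kd_k^2/p_k\le CK\zeta^2. \tag{B.3}$$

Call $k$ regular if $d_k^2\le p_k/100$. The other leaves have total probability at most $C\zeta^2$. The $o_k$ have the same inner products as the pairs $(u_k^\top F_D,(\Gamma-\Sigma)^{1/2}u_k)$, which lie within $d_k$ of the orthogonal pairs $(\mathbf 1_{\mathcal L_k},0)$. Regular $o_k$ thus have norm at least $0.9\sqrt{p_k}$ and pairwise angles of at least $60^\circ$.

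**Step 5: Assignment.** A Gaussian hyperplane separates two vectors with probability equal to their angle divided by $180^\circ$. For vectors $x,y$, this is at most $\|x-y\|/\|y\|$. By (B.3), the probability that a unit lies in a regular leaf and has a sign pattern different from that of $o_{k(V)}$ is at most $CR\zeta$. A given regular $o_k$ shares its pattern with another with probability at most $K(2/3)^R\le\varepsilon$.

Some partial matching of cells to leaves therefore misses expected probability at most $C\varepsilon$. Each matched cell discarded in the last step is displaced by a distinct unmatched cell of at least the same estimated probability. Keeping $K$ cells thus at most doubles the error, up to $2K\tau$. This proves $\mathbb E\operatorname{Err}(\hat g)\le C\varepsilon$.

For the remaining steps, fix $\hat g$ and relabel it optimally. Put $e=\operatorname{Err}(\hat g)$ and $\mathcal G_k=\{\hat g=k\}$, so that $\sum_k\mathbb P(\mathcal G_k\triangle\mathcal L_k)=2e$. Take $\tau\le\varepsilon/(8BK^2)$.

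**Step 6: Rules.** Let $t=\sqrt\varepsilon/K$. Call the condition $V_j=s$ admissible for $k$ if the estimate of $\mathbb P(\mathcal G_k,V_j\ne s)$ is at most $2t$. Start from the whole space. For $L$ steps, add the admissible condition, if any, that minimizes the estimated probability of the rule.

All but $2e/t$ labels have $\mathbb P(\mathcal G_k\triangle\mathcal L_k)\le t$. For these, the conditions defining $\mathcal L_k$ are admissible, and any admissible condition excludes at most $4t$ of $\mathcal L_k$. If the current rule has probability $x$ outside $\mathcal L_k$, one defining condition removes at least $x/D$. The next rule therefore has at most $(1-1/D)x+6t$ outside $\mathcal L_k$. The final symmetric difference is at most $\varepsilon/K+6Dt+4Lt$, which proves (i).

**Step 7: Tree.** Let $c_{kj}$ maximize the estimate of $\mathbb P(\mathcal G_k,V_j=s)$ over $s$, and put $w_{kj}=\mathbb P(\mathcal G_k,V_j\ne c_{kj})$. Place all centers $c_k$ at the root. At each node, consider the variables on which its centers disagree, and split on one that minimizes the estimated sum of $w_{kj}$ over those centers. Stop when no such variable remains. The result has at most $K$ leaves and depth at most $\min(q,K)$.

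Call $k$ good if $\mathbb P(\mathcal G_k\triangle\mathcal L_k)\le p_k/3$. There are at most $6BKe$ bad labels, and their sets $\mathcal G_k$ have total probability at most $7e$. A good center lies in $\mathcal L_k$, with $w_{kj}\le\mathbb P(\mathcal G_k\setminus\mathcal L_k)$ for every variable defining that leaf. In particular, good centers end in different leaves.

At a node with at least two good centers, one candidate is the split at the lowest common ancestor of their true leaves. Its cost is at most the sum of $\mathbb P(\mathcal G_k\setminus\mathcal L_k)$ over good centers and $\mathbb P(\mathcal G_k)$ over bad ones. These bounds total at most $8e$ per level. Such nodes therefore separate probability at most $8e\min(q,K)+2K^2\tau$ of units from their centers.

A split node with exactly one good center also contains a bad one. The highest such nodes are disjoint, so at most $6BKe$ good leaves are affected, with total probability at most $6B^2e$. Summing these losses and taking expectations proves (ii). ∎

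### B.2. Proof of Corollary 1

For $\alpha<5/2$, apply Theorem 1(a) with $3\eta<5/2-\alpha$. For $\alpha>5/2$, apply Theorem 2 with $\varepsilon=K^{-(\alpha-5/2)/3}$. Then $L\sqrt\varepsilon\to0$, and $q\varepsilon\to0$ when $q=K^{o(1)}$. ∎

### B.3. Proof of Proposition 1

Bernstein's inequality bounds the derivative of each cosine sum by $CK$ times its supremum. The supremum is therefore at most twice the maximum over a grid of $O(K)$ doses. A Gaussian union bound shows that all $K$ sums are bounded by $C\sqrt{K\log K}$ with probability tending to one. Applying Bernstein's inequality twice gives the first two claims for small $c_0$.

Choose a $9K$-dimensional subspace of the cosine span orthogonal to every $\theta_k^0$. In an orthonormal basis, the projected curves form a $K\times9K$ standard Gaussian matrix multiplied by $c_0K^{-5/2}/\sqrt{2\log K}$. The Gaussian matrix has smallest singular value at least $\sqrt{9K}-\sqrt K-t$ with probability at least $1-\exp(-t^2/2)$ (Davidson and Szarek, 2001). Take $t=\sqrt K$. ∎

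### B.4. Proof of Proposition 2

Construct $\Psi$ with the given $\beta$, so that (B.1) holds. Minimize the estimate of $\mathbb E\|f(V)\|^2-2\mathbb E[f(V)^\top\Psi]$ over trees of depth at most $D$ with at most $K$ leaves, whose leaf vectors have norm at most $2$. The criterion is additive over leaves, so dynamic programming over nodes and leaf budgets has the stated cost. Choose the tolerance so that the criterion is uniformly accurate to $\beta^2/2$.

Comparison with $T^0$ gives $\mathbb E\|f-T\|^2\le2\beta^2$. The event $\|f(V)-(1,\theta(\cdot\mid V))\|\ge\Delta/2$ therefore has probability $x\le36\beta^2/\Delta^2$. Attach a fitted leaf to $k$ when its vector is at distance less than $\Delta/2$ from $(1,\theta_k)$. At most $BKx$ true leaves have no attached leaf. Since there are at most $K$ fitted leaves, at most $BKx$ true leaves have more than one. The error is at most $(1+B^2)x$. ∎

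## C. Further Comparison with Existing Approaches

*Lower bounds for trees.* The order $q^{\Omega(\log K)}$ is that of Blum et al. (1994). Theorem 1 obtains it for every prescribed family of smooth curves and identifies the bias needed. The bounds of Tan et al. (2024) concern greedy procedures under uniform covariates, and those of Cattaneo et al. (2025) concern the estimation accuracy of particular causal trees. Hiding a moment-matched law on unknown coordinates is a standard device; see Diakonikolas et al. (2022). The new step here is the construction of that law from arbitrary curves in Lemmas 1–3.

*Nuisance error.* Perturbing two nuisances so that their product shifts the target follows Robins et al. (2009) and Balakrishnan et al. (2023). Their bounds limit estimation accuracy. Here the perturbation obstructs the search even when it is far smaller than the distance between any two curves.

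*Proof techniques.* Lemma 1 is related to the comparison arguments of Talagrand (1990) and Cohen and Peng (2015), and to the offset symmetrization of Liang et al. (2015). The deletion argument in Lemma 2 is in the spirit of Dunagan and Vempala (2004). The correction $P'$ follows Alon et al. (2003). Algorithm 1 draws on layerwise product features (Livni et al., 2013) and random hyperplane hashing (Charikar, 2002). Step 7 adapts the mistake-minimizing trees of Dasgupta et al. (2020), and Huang et al. (2025) also extract subgroups from a flexible first-stage fit. The dynamic program in Proposition 2 is of the kind used by Mehta and Raghavan (2002).
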